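# The Ladder Is Enough: A Sharp Width Condition for Generic Identifiability of Unrestricted DeepCDMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep Cognitive Diagnostic Models (DeepCDMs) place several layers of binary latent attributes above binary item responses. Their identifiability guarantees rest on sparse $\mathbf Q$-matrices or on a parametric form for the effects of the attributes. We ask what can be identified when both are removed. In an *unrestricted* DeepCDM, each variable depends arbitrarily on the whole layer above it, the deepest layer is saturated, and the only assumption is conditional independence within layers. Let $K_0$ be the number of items and $K_1,\dots,K_D$ the sizes of $D\ge 2$ latent layers. We prove that this model is generically identifiable *if and only if*
$$2^{K_{d-1}-K_d}\ \ge\ K_{d-1}+1\quad\text{for every } d,\ \text{with strict inequality at } d=D.$$
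Here the attributes of layers $1,\dots,D-1$ are identified individually, up to their order and the coding of their two levels, and the deepest layer is identified as a latent class variable. The inequality is the Hamming bound for single-error-correcting codes. For ladders that satisfy it, and at almost every parameter value, the depth and the layer sizes are also identified, as those of the model with the fewest parameters that fits the response distribution. With the number of items fixed, BIC selects them consistently and maximum likelihood estimates the parameters at the root-$N$ rate.

**Keywords**: Cognitive Diagnostic Model; DeepCDM; Deep generative model; Disentanglement; Generic identifiability; Hamming code; $\mathbf Q$-matrix.

## 1 Introduction

Cognitive Diagnostic Models (CDMs) explain item responses through binary skills, called attributes. Gu (2024) proposed DeepCDMs, in which these attributes are themselves generated by layers of more general attributes. A central message of that work is that an identifiable DeepCDM looks like a ladder whose layers shrink with depth. Related theory covers Bayesian pyramids (Gu and Dunson, 2023), exploratory DeepCDMs (Liu and Gu, 2025), and deep discrete encoders (Lee and Gu, 2025a).

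In these results the shrinking shape is a by-product. Identification comes from zeros in the $\mathbf Q$-matrices, or from a conjunctive or additive form for the effects, and the shape follows because such structures need room. This matters in practice. An item may draw on skills that its designer did not anticipate, and little is known about how general abilities combine to produce specific skills.

Three questions therefore arise. Can the layered structure identify the attributes on its own? If so, how fast must the layers shrink? Can the number and the sizes of the layers be learned as well?

There is good reason to expect a negative answer to the first question. Without restrictions, a layer of $K$ attributes acts on the layer below as a latent class variable with $2^K$ classes. Its patterns can be shuffled in $(2^K)!$ ways, and most shuffles turn each attribute into a function of all the others. Existing arguments exclude these shuffles by looking *down*, at how the layer is measured. We show that they can be excluded by looking *up*, at the conditional independence created by the next latent layer.

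This paper makes the following contributions, all for binary attributes and, except in Corollary 1, binary responses.

*First*, for models with at least two latent layers and a saturated deepest layer, we give a necessary and sufficient condition for generic identifiability of the unrestricted DeepCDM (Theorem 1). It involves only the layer sizes, and asks each layer to lose about the binary logarithm of its size. With $J$ items it allows about $J-\log_2 J$ attributes and a depth of order $J/\log J$. The conditions of Gu (2024) for all-effect models allow fewer than $J/2$ attributes and a depth of order $\log J$.

*Second*, under the same condition, we show that the response distribution generically determines the model even after its cells have been shuffled (Theorem 2). This is what separates the individual attributes of each latent layer below the deepest.

*Third*, we show that at almost every parameter value the true ladder is the most parsimonious one satisfying the condition, and that it can be estimated consistently together with its parameters (Theorems 3 and 4).

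These are generic statements about the unrestricted model. Sparse and main-effect models occupy null subsets of its parameter space, so our results complement the existing guarantees for those models and do not imply them.

Section 2 reviews earlier work and defines the model. Section 3 presents the identifiability theory, Section 4 treats estimation, and Section 5 concludes. The Supplement contains all proofs.

## 2 Deep Diagnostic Modeling without Restrictions

### 2.1 Existing Approaches to Identifying Latent Attributes

Identifying a layer of attributes involves two tasks: recovering the latent classes, and deciding which classes share the value of each attribute.

For the first task, the standard tool is the theorem of Kruskal (1977), used as in Allman et al. (2009). It requires about twice as many children as attributes. For a single latent layer, algebraic geometry gives generic uniqueness almost up to the parameter-counting bound (Bocci et al., 2014; Casarotti and Mella, 2023). Those results need generic class proportions. The proportions generated by a deeper layer form a null set, so the results cannot be applied layer by layer.

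For the second task, nonparametric results use the *subset condition*, which says that no attribute's set of children contains another's (Kivva et al., 2021; Kong et al., 2024; Lee and Gu, 2025b; Zhang et al., 2026). Lee and Gu (2025b) also show that it is necessary when the latent distribution is unrestricted. In our model all attributes of a layer have the same children, so the condition fails for every pair.

The generic identifiability conditions of Gu (2024, Theorem 3) formally admit all-ones $\mathbf Q$-matrices. For all-effect layers with such matrices, however, the layerwise argument recovers only unlabeled classes and leaves the second task open.

For continuous latent variables, conditional independence given an auxiliary variable is known to separate the coordinates (Hyvärinen et al., 2019). Kivva et al. (2022) allow this variable to be unobserved, using Gaussian mixtures and piecewise affine decoders. Our result is a discrete counterpart in which the decoder is an arbitrary table. The closest algebraic result is due to Gesmundo et al. (2024). They determine the linear symmetries of mixtures of $r$ product distributions on $K$ binary variables when $r<2^{\lfloor K/2\rfloor}$ and the proportions are free.

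### 2.2 The Unrestricted DeepCDM

A *ladder* is a sequence $\mathbf K=(K_0,K_1,\dots,K_D)$ of positive integers with $K_0=J$ and $D\geq 1$. Layer $d$ is a random vector $\mathbf A^{(d)}\in\{0,1\}^{K_d}$, and only $\mathbf A^{(0)}=\mathbf R$ is observed. The deepest layer has an arbitrary distribution $\pi$. The layers are generated from the top down. Given $\mathbf A^{(d)}$, the entries of $\mathbf A^{(d-1)}$ are independent, with
$$\mathbb P\big(A^{(d-1)}_j=1\mid \mathbf A^{(d)}=\alpha\big)=\theta^{(d)}_{\alpha,j}\in[0,1].$$
These probabilities are free, and we collect them in $\Theta$. This is the all-effect DeepCDM of Gu (2024), with GDINA layers (de la Torre, 2011) and all-ones $\mathbf Q$-matrices. Every DeepCDM on the ladder $\mathbf K$ is a submodel of it.

For a $K$-vector $\theta$, define the vector $x(\theta)$, indexed by $v\in\{0,1\}^K$, by
$$x(\theta)_v=\prod_{j=1}^K\theta_j^{v_j}(1-\theta_j)^{1-v_j}.$$
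Let $M_d$ be the $2^{K_{d-1}}\times 2^{K_d}$ matrix with columns $x(\theta^{(d)}_\alpha)$. The distribution of $\mathbf R$ and the number of free parameters are
$$\Phi(\Theta,\pi)=M_1M_2\cdots M_D\,\pi,\qquad n(\mathbf K)=\sum_{d=1}^DK_{d-1}2^{K_d}+2^{K_D}-1 .$$

We identify a permutation of $\{0,1\}^K$ with its permutation matrix. It is a *cube symmetry* if it reorders the $K$ coordinates and exchanges $0$ and $1$ in some of them. Cube symmetries are the relabelings that keep each attribute intact.

**Definition 1** (Generic Identifiability). *Two parameters $(\Theta,\pi)$ and $(\Theta',\pi')$ on the same ladder are equivalent if*
$$M_d'=S_{d-1}M_dS_d^{-1}\quad(d=1,\dots,D),\qquad \pi'=S_D\pi, \tag{1}$$
*where $S_0=I$, the matrices $S_1,\dots,S_{D-1}$ are cube symmetries, and $S_D$ is any permutation. The model is generically identifiable if, for every $(\Theta,\pi)$ outside a Lebesgue null set, all parameters with the same response distribution are equivalent to $(\Theta,\pi)$.*

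Equivalent parameters give the same response distribution, so none of these ambiguities can be removed. In particular, the deepest layer of an unrestricted model is meaningful only as a latent class variable.

## 3 Identifiability Theory of Unrestricted DeepCDMs

### 3.1 Sharp Generic Identifiability Result

We call the pair $(K_{d-1},K_d)$ *step $d$* of the ladder.

**Definition 2** (Hamming Ladder). *A ladder is a Hamming ladder if*
$$2^{K_{d-1}-K_d}\ \ge\ K_{d-1}+1,\qquad d=1,\dots,D, \tag{H}$$
*and the inequality is strict for $d=D$. A step at which equality holds is called perfect.*

**Theorem 1** (Unrestricted DeepCDM). *Let $D\ge2$. The unrestricted DeepCDM on the ladder $\mathbf K$ is generically identifiable if and only if $\mathbf K$ is a Hamming ladder. If (H) fails at some step, then almost every parameter shares its response distribution with a continuum of other parameters.*

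Inequality (H) says that $2^{K_d}$ balls of radius one could fit disjointly in the cube $\{0,1\}^{K_{d-1}}$. It is the bound of Hamming (1950) for a code that corrects one error.

**Remark 1.** The same bound underlies the completeness, repeated-measurement and distinctness (C-R-D) conditions for DINA layers (Gu and Xu, 2021; Gu, 2024). Put $m=K_{d-1}-K_d$. These conditions require $\mathbf Q^{(d)}$ to consist of an identity block and an $m\times K_d$ block whose columns are distinct and contain at least two ones each. Such a block exists exactly when $K_d\le 2^m-1-m$, which is (H). Thus, apart from a perfect deepest step, the most general DeepCDM is generically identifiable on exactly the ladders on which DeepDINA can satisfy the C-R-D conditions.

**Example 1.** *The TIMSS analysis in Gu (2024) uses the ladder $(28,7,2)$, which is a Hamming ladder. The unrestricted model on it therefore generically identifies seven individual attributes, without using any design information. With 28 items one can go as far as $(28,23,18,13,9,5,2)$, which has six latent layers. The requirement $K_{d-1}>2K_d$ stops at three latent layers and 13 attributes.*

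**Example 2.** *The ladder $(11,7,4)$ is not generically identifiable, because its deepest step is perfect. The ladder $(11,7,4,1)$ is generically identifiable. One additional attribute at the top makes the seven attributes of layer 1 and the four attributes of layer 2 individually recoverable.*

### 3.2 Recovering Attributes from Unlabeled Classes

The sufficiency in Theorem 1 is the case $S_0=I$ of a stronger statement, which is the form needed for an induction over layers.

**Theorem 2** (Unlabeled Patterns). *Let $\mathbf K$ be a Hamming ladder with $D\ge1$. For all $(\Theta,\pi)$ outside the zero set of a nonzero polynomial, the following holds. Suppose that*
$$\Phi(\Theta',\pi')=S_0\,\Phi(\Theta,\pi)$$
*for a permutation $S_0$ of $\{0,1\}^{K_0}$ and a parameter $(\Theta',\pi')$ on the same ladder. Then $S_0$ is a cube symmetry, and (1) holds for some cube symmetries $S_1,\dots,S_{D-1}$ and some permutation $S_D$.*

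Applied to the latent layers alone, Theorem 2 also covers other kinds of responses.

**Corollary 1** (General Responses). *Let $D\ge2$, and let $\mathbf A^{(1)},\dots,\mathbf A^{(D)}$ follow the unrestricted model on a Hamming ladder $(K_1,\dots,K_D)$. Let $\mathbf R$ be of any type and depend on the latent layers only through $\mathbf A^{(1)}$. Suppose that, within the class of measurement models considered, the law of $\mathbf R$ determines the $2^{K_1}$ class proportions and class-conditional distributions up to a common permutation. Then, for almost every value of the latent-layer parameters, it determines the whole model up to cube symmetries of layers $1,\dots,D-1$ and a permutation of the patterns of layer $D$.*

For example, three conditionally independent continuous responses suffice, whatever the value of $K_1$, if each has linearly independent class-conditional distributions (Allman et al., 2009).

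### 3.3 Identifiability of the Depth and the Layer Sizes

Deleting the deepest layers and saturating the new top layer gives a larger model that still contains the truth. The ladder can therefore be identified only through parsimony.

**Theorem 3** (Depth and Widths). *Fix $J$. Distinct Hamming ladders have distinct parameter counts. For almost every parameter on a Hamming ladder $\mathbf K$, no ladder with fewer parameters can generate the same response distribution. Hence $\mathbf K$ is the unique Hamming ladder with the fewest parameters that generates it.*

We now describe the proof strategy for Theorem 2. If two generic parameters give the same distribution, the model has the same tangent space at both. This way of studying uniqueness comes from the geometry of tensor decompositions (Chiantini and Ciliberto, 2002; Chiantini and Ottaviani, 2012). We verify the required rank conditions by placing the conditional distributions at the words of a code. Codes were used to compute dimensions of related models by Catalisano et al. (2002) and Cueto et al. (2010).

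The step that exploits depth is the following. The tangent space does not change when $\pi$ changes, a phenomenon familiar from the study of degenerate Gauss maps (Griffiths and Harris, 1979). Meanwhile, the parameters attached to a latent pattern enter the derivative multiplied by the probability of that pattern. This probability is a linear function of $\pi$, and different patterns have non-proportional functions. Varying $\pi$ therefore separates the latent patterns from one another, in all layers at once. The problem then reduces to a single product distribution, whose coordinates can be read from its second derivatives.

## 4 Consistent Estimation of the Ladder and Its Parameters

Consider $N$ independent response vectors. Let $L_N(\mathbf K)$ be the maximum of the log-likelihood over the compact parameter space of the ladder $\mathbf K$. There are finitely many Hamming ladders with $K_0=J$. Let $\widehat{\mathbf K}$ maximize $L_N(\mathbf K)-\tfrac12n(\mathbf K)\log N$ among them, and let $(\widehat\Theta,\widehat\pi)$ be any global maximizer of the likelihood on $\widehat{\mathbf K}$.

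**Theorem 4** (Consistency). *Fix $J$ and a true Hamming ladder $\mathbf K$. For almost every true parameter $(\Theta,\pi)$, we have $\mathbb P(\widehat{\mathbf K}=\mathbf K)\to1$ as $N\to\infty$. After an equivalent relabeling, $(\widehat\Theta,\widehat\pi)-(\Theta,\pi)=O_p(N^{-1/2})$.*

## 5 Discussion

For the unrestricted model with at least two latent layers, a shrinking ladder is exactly what generic identifiability requires, and the rate of shrinkage is given by the Hamming bound. At generic parameter values, conditional independence across depth singles out the attributes of every layer but the deepest, with no help from a $\mathbf Q$-matrix.

The results have several limits. The necessity statement concerns the unrestricted model, and structured submodels need not obey it. The exceptional null set is not described explicitly. The identified attributes still need a substantive interpretation. Finally, the unrestricted model has exponentially many parameters, and Theorem 4 provides neither an efficient algorithm nor finite-sample bounds. Structured DeepCDMs remain the practical choice for wide layers.

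Two extensions seem natural. One is to determine which sparse DeepCDMs remain identifiable against all unrestricted alternatives. The other is to find the corresponding threshold for polytomous attributes, where nonbinary codes suggest an answer.

---

# Supplement: Proofs

Section S.1 introduces three conditions on $\Theta$ and shows that they hold generically. Section S.2 proves a local rigidity result. Section S.3 deduces the theorems.

## S.1 Three Generic Conditions

In Sections S.1 and S.2, $\mathbf K$ is a Hamming ladder. Parameters are complex, and the entries of $\pi$ need not sum to one. Thus $\Phi$ is a polynomial map on $\mathbb C^n$, where $n=n(\mathbf K)+1$.

We use two arithmetic facts.

**(F1)** $K_0>K_1>\dots>K_D$ and $K_{D-1}\ge4$.

Strict decrease follows from (H). With $m=K_{D-1}-K_D$ we have $2^m\ge K_{D-1}+2\ge m+3$. Hence $m\ge3$ and $K_{D-1}\ge4$.

**(F2)** If step $d$ is perfect, then $d<D$ and step $d+1$ is not perfect.

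The first claim is part of Definition 2. With $m=K_{d-1}-K_d$ we have $K_d+1=2^m-m\ge5$, so $m\geq3$. Then $2^{m-1}<K_d+1<2^m$, and $K_d+1$ is not a power of two.

**Notation.** Patterns are added modulo 2, and $e_j$ is the $j$th unit vector of length $K$. The unit vector of length $2^K$ indexed by the pattern $v$ is $\delta_v$.

The vector $x(\theta)$ is the tensor product of the vectors $(1-\theta_j,\theta_j)$. The derivative $\partial_jx$ replaces the $j$th factor by $(-1,1)$, and $\partial_j^2x=0$. These two vectors form a basis of $\mathbb C^2$. Hence, at every $\theta$, the vectors $x$, $\partial_jx$ and $\partial_j\partial_kx$ $(j<k)$ are linearly independent. The entries of $x$ sum to one, and those of $\partial_jx$ sum to zero. Put
$$\partial_ux=\sum_ju_j\partial_jx,\qquad W(\theta)=\{\partial_ux(\theta):u\in\mathbb C^K\}.$$
As $\theta$ ranges over a nonempty open set, $x(\theta)$ spans $\mathbb C^{2^K}$, and $\partial_jx(\theta)$ spans
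$$E_j=\{p:\ p_v+p_{v+e_j}=0\text{ for all }v\}.$$

We identify $h\in\mathbb C^{2^K}$ with the polynomial $h(\theta)=h^\top x(\theta)$. Then $h(v)=h_v$ at each pattern $v$, and $M_d^\top h=\big(h(\theta^{(d)}_\alpha)\big)_\alpha$.

Starting from $T_D=\mathbb C^{2^{K_D}}$ and $\mathcal N_D=\{0\}$, define
$$T_{d-1}=\sum_\alpha W(\theta^{(d)}_\alpha)+M_dT_d,\qquad 
\mathcal N_{d-1}=\big\{h:\ \nabla h(\theta^{(d)}_\alpha)=0\text{ for all }\alpha,\ \ M_d^\top h\in \mathcal N_d\big\}.$$
By induction, $\mathcal N_d$ is the annihilator of $T_d$. For $1\le d\le D$ and $\alpha\in\{0,1\}^{K_d}$, define the linear form
$$\ell_{d,\alpha}(\pi)=(M_{d+1}\cdots M_D\,\pi)_\alpha ,$$
which is the probability of pattern $\alpha$ in layer $d$. We call $(d,\alpha)$ a *block*. Its parameter is $\theta^{(d)}_\alpha\in\mathbb C^{K_{d-1}}$.

Consider the following conditions on $\Theta$.

**(I)** For each $d$, the vectors $x(\theta^{(d)}_\alpha)$ and $\partial_jx(\theta^{(d)}_\alpha)$, over all $\alpha$ and $j$, are linearly independent.

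**(II)** For each block $(d,\alpha)$, the Hessians $\nabla^2h(\theta^{(d)}_\alpha)$, $h\in \mathcal N_{d-1}$, have no common nonzero null vector.

**(III)** The forms $\ell_{d,\alpha}$ of any two distinct blocks are linearly independent.

Under (I), each $M_d$ is injective and the sum defining $T_{d-1}$ is direct. The spaces $T_d$ then have bases that are polynomial in $\Theta$, so $T_d$ and $\mathcal N_d$ vary holomorphically. Also under (I), the values and gradients of $h$ at the points $\theta^{(d)}_\alpha$ can be prescribed freely. Therefore $M_d^\top$ maps $\mathcal N_{d-1}$ *onto* $\mathcal N_d$.

**Lemma S.1.** *Conditions (I)–(III) hold on a nonempty Zariski open set of $\Theta$.*

*Proof.* Conditions (I) and (III) say that certain polynomial matrices have full rank. Given (I), the same is true of (II), which says that no $u\ne0$ satisfies $\partial_u\partial_jx(\theta^{(d)}_\alpha)\in T_{d-1}$ for all $j$. A finite intersection of nonempty Zariski open sets is nonempty. So it suffices to give one example for (I), one example satisfying (I) and (II) for each block, and one example for (III) for each pair of blocks.

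*Condition (I).* Fix a step $d$, and write $K=K_{d-1}$ and $m=K_{d-1}-K_d$. By (H), we can choose distinct nonzero $s_1,\dots,s_K\in\mathbb F_2^m$. The *syndrome* of a pattern $v$ is $\sum_jv_js_j$. At least $2^{K-m}=2^{K_d}$ patterns have syndrome zero. Choose distinct such patterns $c_\alpha$, one for each $\alpha\in\{0,1\}^{K_d}$, and set $\theta^{(d)}_\alpha=c_\alpha$.

The balls $\{c_\alpha,c_\alpha+e_1,\dots,c_\alpha+e_K\}$ are disjoint, because the syndrome of a point in a ball determines its offset from the center. At a pattern $c$,
$$x(c)=\delta_c,\qquad \partial_jx(c)=\pm(\delta_{c+e_j}-\delta_c).$$
Disjointness of the balls therefore gives (I) at this step. We call this choice, or any translate of it, a *code configuration*. In a code configuration, $\delta_v\in \mathcal N_{d-1}$ whenever $v$ lies in no ball.

*Condition (II) at a step that is not perfect.* Fix the block $(d,\alpha)$, and use code configurations at all other steps. Here $4\le K\le2^m-2$. Fix a nonzero $w\in\mathbb F_2^m$. The other $2^m-2$ nonzero vectors split into pairs $\{s,s+w\}$. Choose the $s_j$ so that
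$$s_{2i-1}+s_{2i}=w,\qquad 1\le i\le\lfloor K/2\rfloor.$$
If $K$ is odd, take $s_K$ from a further pair, which exists because $K+1\le2^m-2$. Label the codewords so that $c_\alpha=0$.

The pattern $e_{2i-1}+e_{2i}$ has syndrome $w$, so it lies in no ball. Hence $\mathcal N_{d-1}$ contains
$$h_i(\theta)=\theta_{2i-1}\theta_{2i}\prod_{j\ne2i-1,2i}(1-\theta_j).$$
The Hessian of $h_i$ at $0$ has nonzero entries only in positions $(2i-1,2i)$ and $(2i,2i-1)$, where it equals one. If $K$ is even, a common null vector must therefore vanish.

Suppose $K$ is odd. The pattern $e_1+e_2+e_K$ has syndrome $w+s_K$, so it also lies in no ball. Its polynomial is
$$h_*(\theta)=\theta_1\theta_2\theta_K\prod_{j\ne1,2,K}(1-\theta_j).$$
Move $\theta^{(d)}_\alpha$ from $0$ to $\varepsilon e_1$, with $\varepsilon\neq0$ small. Condition (I) persists. Each of $h_*$ and $h_i$ $(i\ge2)$ has two factors that vanish at $\varepsilon e_1$, so these polynomials remain in $\mathcal N_{d-1}$.

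At $\varepsilon e_1$, up to symmetry, the only nonzero Hessian entry of $h_i$ is $1-\varepsilon$ in position $(2i-1,2i)$. That of $h_*$ is $\varepsilon$ in position $(2,K)$. A common null vector $u$ therefore has $u_j=0$ for all $j\ge2$. Since $\mathcal N_{d-1}$ varies continuously, it contains a polynomial close to $h_1$. The Hessian of that polynomial has a nonzero $(2,1)$ entry, so $u_1=0$ as well.

*Condition (II) at a perfect step.* Use code configurations at all steps. By (F2), step $d+1$ exists and is not perfect, so its balls miss some pattern of $\{0,1\}^{K_d}$. Translate that configuration so that the missed pattern is $\alpha$. Then $\delta_\alpha\in \mathcal N_d$.

At step $d$ take $c_\alpha=0$, and let $h$ be the indicator of the ball around $0$. It is constant on every ball, so its gradient vanishes at every codeword. Moreover $M_d^\top h=\delta_\alpha$. Hence $h\in \mathcal N_{d-1}$. For $j\ne k$,
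$$\partial_j\partial_kh(0)=h_{e_j+e_k}-h_{e_j}-h_{e_k}+h_0=-1.$$
Thus $\nabla^2h(0)=I-\mathbf 1\mathbf 1^\top$, which is invertible since $K\ge2$.

*Condition (III).* Take distinct blocks $(d,\alpha)$ and $(d',\beta)$. When all entries of $\Theta$ are $0$ or $1$, each layer is a deterministic function of the layer above, and these functions can be chosen arbitrarily. Every layer has at least two patterns. We can therefore arrange that one top pattern generates $\mathbf A^{(d)}=\alpha$ and $\mathbf A^{(d')}\ne\beta$, while another generates $\mathbf A^{(d)}\ne\alpha$ and $\mathbf A^{(d')}=\beta$. On the unit vectors of these two top patterns, the two forms take the values $(1,0)$ and $(0,1)$. $\square$

Let $\Omega\subset\mathbb C^n$ be the set of $(\Theta,\pi)$ such that $\Theta$ satisfies (I)–(III) and every $\ell_{d,\alpha}(\pi)$ is nonzero. This set is nonempty and Zariski open. Write
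$$P=M_1\cdots M_D,\qquad V_{d,\alpha}u=M_1\cdots M_{d-1}\,\partial_ux(\theta^{(d)}_\alpha).$$
The product rule gives
$$d\Phi(\dot\Theta,\dot\pi)=P\dot\pi+\sum_{d,\alpha}\ell_{d,\alpha}(\pi)\,V_{d,\alpha}\dot\theta^{(d)}_\alpha. \tag{S.1}$$
Under (I), the maps $P$ and $V_{d,\alpha}$ are injective, and unwinding the definition of $T_0$ gives
$$T_0=\operatorname{Im}P\ \oplus\ \bigoplus_{d,\alpha}\operatorname{Im}V_{d,\alpha}. \tag{S.2}$$
Hence $\Phi$ is an immersion on $\Omega$. The image of $d\Phi$ is $T_0(\Theta)$, which does not depend on $\pi$.

**Lemma S.2.** *The map $\Theta\mapsto T_0(\Theta)$ into the Grassmannian is an immersion wherever (I) and (II) hold. In particular, it is locally injective there.*

*Proof.* Suppose its derivative vanishes in the direction $\dot\Theta$. Take any $h_0\in \mathcal N_0(\Theta)$, and extend it to a holomorphic curve $h_0(t)\in \mathcal N_0(\Theta+t\dot\Theta)$. The assumption implies that the derivative $\dot h_0$ at $t=0$ lies in $\mathcal N_0(\Theta)$. Along the curve, put $h_d=M_d^\top h_{d-1}\in \mathcal N_d$.

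Assume inductively that $\dot h_{d-1}\in \mathcal N_{d-1}$. Differentiate the identity $\nabla h_{d-1}(\theta^{(d)}_\alpha)=0$. The term $\nabla\dot h_{d-1}(\theta^{(d)}_\alpha)$ vanishes, which leaves
$$\nabla^2h_{d-1}(\theta^{(d)}_\alpha)\,\dot\theta^{(d)}_\alpha=0. \tag{S.3}$$
Next differentiate $(h_d)_\alpha=h_{d-1}(\theta^{(d)}_\alpha)$. The gradient term vanishes, so $\dot h_d=M_d^\top\dot h_{d-1}\in \mathcal N_d$. This continues the induction.

As $h_0$ ranges over $\mathcal N_0$, the polynomial $h_{d-1}$ ranges over all of $\mathcal N_{d-1}$. By (S.3) and (II), $\dot\Theta=0$. $\square$

## S.2 Local Rigidity

**Proposition S.1.** *Let $S$ be a permutation of $\{0,1\}^{K_0}$. Let $\psi:(\Theta,\pi)\mapsto(\Theta',\pi')$ be a biholomorphism between nonempty open subsets of $\Omega$ such that $\Phi\circ\psi=S\Phi$. Then $S$ is a cube symmetry. Moreover, at each point of the domain, $M_1'=SM_1S_1^{-1}$ for some permutation $S_1$.*

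*Proof.* Fix a point of the domain and work on a small polydisc around it. Primes denote quantities evaluated at $(\Theta',\pi')$. Write $K=K_0$.

*Step 1: $\psi$ is linear in $\pi$.* Differentiating $\Phi\circ\psi=S\Phi$ gives $T_0(\Theta')=S\,T_0(\Theta)$. By Lemma S.2, $\Theta'$ is locally determined by $T_0(\Theta')$. Hence $\Theta'=F(\Theta)$ does not depend on $\pi$.

We have $P'\pi'=SP\pi$ for an open set of $\pi$, and $P'$ is injective. So $\pi'=G(\Theta)\pi$ for a holomorphic matrix $G$ satisfying
$$P'G=SP. \tag{S.4}$$
Because $\psi$ is a biholomorphism, both $dF$ and $G$ are invertible.

*Step 2: $F$ matches blocks with blocks.* Let $\dot\Theta$ equal $u$ on the block $(d,\alpha)$ and zero elsewhere. Let $u'_{d',\beta}$ be the components of $dF(\dot\Theta)$. Differentiate (S.4) in this direction and apply the result to an arbitrary vector $z\in\mathbb C^{2^{K_D}}$. By (S.1),
$$\ell_{d,\alpha}(z)\,SV_{d,\alpha}u=\sum_{d',\beta}\ell'_{d',\beta}(Gz)\,V'_{d',\beta}u'_{d',\beta}+P'\dot Gz. \tag{S.5}$$

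If $\ell_{d,\alpha}(z)=0$, the left side vanishes. By the direct sum (S.2) at $\Theta'$, every term on the right then vanishes. Consequently, $u'_{d',\beta}\ne0$ implies that $\ell'_{d',\beta}\circ G$ is a nonzero multiple of $\ell_{d,\alpha}$.

By (III) at $\Theta'$, at most one block $(d',\beta)$ has this proportionality property. At least one does, since $dF$ is injective. Call it $\tau(d,\alpha)$. By (III) at $\Theta$, the map $\tau$ is injective. By continuity of $dF$, it is locally constant.

Thus $dF$ maps each block injectively into the block assigned to it by $\tau$. The blocks of step 1 have dimension $K_0$, and all others have smaller dimension by (F1). So $\tau$ permutes the blocks of step 1.

Fix $\alpha$, let $\tau(1,\alpha)=(1,\beta)$, and abbreviate $\theta=\theta^{(1)}_\alpha$. No other block is sent to $(1,\beta)$. Therefore
$$\theta'^{(1)}_\beta=f(\theta)$$
for a holomorphic function $f$ of $\theta$ alone, with invertible Jacobian $Df$.

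*Step 3: the other blocks drop out.* Write $\ell'_{1,\beta}\circ G=\kappa\,\ell_{1,\alpha}$, where $\kappa\ne0$. Choose $z$ with $\ell_{1,\alpha}(z)=1$. Equations (S.5) and (S.4) give
$$y:=\partial_ux(\theta)-\kappa\,S^{-1}(\partial_{Df(\theta)u}x)(f(\theta))\ \in\ \operatorname{Im}P\ \subset\ \operatorname{Im}M_1 .$$
The vector $y$ also lies in
$$L=W(\theta)+S^{-1}W(f(\theta)).$$
This space has dimension at most $2K$ and depends only on $\theta$. All its vectors have entries summing to zero, so $x(\theta)\notin L$.

By (F1), $K\ge4$ and $K_1<K$, whence $2K+2^{K_1}\le2^K$. The vectors $x(\cdot)$ span the whole space over any nonempty open set. Keeping $\theta$ fixed, we can therefore choose the other points $\theta^{(1)}_\gamma$ one at a time, inside the polydisc, so that the columns of $M_1$ are linearly independent modulo $L$. For this choice $L\cap\operatorname{Im}M_1=\{0\}$, and so $y=0$.

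We have shown that for every $\theta$ in a neighborhood there is a scalar $\kappa(\theta)\ne0$ such that
$$S\,\partial_jx(\theta)=\kappa(\theta)\sum_k\partial_jf_k(\theta)\,(\partial_kx)(f(\theta)),\qquad j=1,\dots,K. \tag{S.6}$$
The sum on the right is a nonzero holomorphic vector, so $\kappa$ is holomorphic.

*Step 4: $S$ is a cube symmetry.* Differentiate (S.6) with respect to $\theta_j$. Since $\partial_j^2x=0$ and $\partial_k^2x=0$,
$$0=\sum_k\partial_j(\kappa\,\partial_jf_k)\,(\partial_kx)(f)+2\kappa\sum_{k<l}\partial_jf_k\,\partial_jf_l\,(\partial_k\partial_lx)(f).$$
The vectors on the right are linearly independent. Hence $\partial_jf_k\,\partial_jf_l=0$ for $k\ne l$. As $Df$ is invertible, its $j$th column has exactly one nonzero entry, in a row $\rho(j)$, and $\rho$ is a locally constant permutation. Equation (S.6) now says that
$$S\,\partial_jx(\theta)\ \text{ is a nonzero multiple of }\ (\partial_{\rho(j)}x)(f(\theta)). \tag{S.7}$$

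Letting $\theta$ vary, we obtain $SE_j\subset E_{\rho(j)}$. Write $S\delta_v=\delta_{\sigma(v)}$, and apply this inclusion to $\delta_v-\delta_{v+e_j}$. It gives
$$\sigma(v+e_j)=\sigma(v)+e_{\rho(j)}\qquad\text{for all }v\text{ and }j.$$
Thus $\sigma(v)=\sigma(0)+\sum_jv_je_{\rho(j)}$, which is a cube symmetry.

*Step 5: the columns agree.* Let $\bar\sigma$ be the affine extension of $\sigma$ to $\mathbb C^K$. It permutes the coordinates and replaces some $\theta_j$ by $1-\theta_j$. Then
$$Sx(\theta)=x(\bar\sigma\theta),\qquad S\,\partial_jx(\theta)=\pm(\partial_{\rho(j)}x)(\bar\sigma\theta).$$
A nonzero multiple of $\partial_kx(\eta)$ determines all coordinates of $\eta$ other than the $k$th. So by (S.7), $f(\theta)$ and $\bar\sigma\theta$ agree outside coordinate $\rho(j)$. Using two values of $j$ gives $f(\theta)=\bar\sigma\theta$.

Therefore column $\beta$ of $M_1'$ equals $S$ times column $\alpha$ of $M_1$. The map $\alpha\mapsto\beta$ is a bijection, and it defines $S_1$. $\square$

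## S.3 Proofs of the Main Results

*Proof of Theorem 2.* We first prove the statement for complex parameters with unnormalized $\pi$, by induction on $D$. Write $\omega=(\Theta,\pi)$. Let $X$ be the Zariski closure of $\Phi(\mathbb C^n)$. It is irreducible, and it has dimension $n$ because $\Phi$ is an immersion on $\Omega$. Let $Y$ be the union of the singular locus of $X$ and the Zariski closure of $\Phi(\mathbb C^n\setminus\Omega)$. Then $\dim Y<n$.

There are finitely many permutations $S_0$, so we may treat them one at a time.

Suppose $S_0X\ne X$. Then $\{\omega:S_0\Phi(\omega)\in X\}$ is a proper algebraic subset of $\mathbb C^n$. Outside it, no $\omega'$ satisfies $\Phi(\omega')=S_0\Phi(\omega)$.

Suppose $S_0X=X$. Exclude the proper algebraic set $\Phi^{-1}(Y\cup S_0^{-1}Y)$. Take $\omega$ outside it, and let $\omega'$ be *any* parameter with $\Phi(\omega')=S_0\Phi(\omega)$. Both $\Phi(\omega)$ and $\Phi(\omega')$ lie outside $Y$. So they are smooth points of $X$, and $\omega,\omega'\in\Omega$. Since $\Phi$ is an immersion and $\dim X=n$, it maps neighborhoods of $\omega$ and $\omega'$ biholomorphically onto open subsets of $X$.

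Composing $S_0\Phi$ with the local inverse of $\Phi$ at $\omega'$ gives a biholomorphism $\psi$ with $\psi(\omega)=\omega'$ and $\Phi\circ\psi=S_0\Phi$. By Proposition S.1, $S_0$ is a cube symmetry and $M_1'=S_0M_1S_1^{-1}$ for some permutation $S_1$. Since $M_1$ is injective,
$$M_2'\cdots M_D'\,\pi'=S_1\,M_2\cdots M_D\,\pi .$$
If $D=1$, this reads $\pi'=S_1\pi$, and we are done. If $D\ge2$, it is the hypothesis of the theorem for the Hamming ladder $(K_1,\dots,K_D)$. After excluding the exceptional set of that ladder, the induction hypothesis shows that $S_1$ is a cube symmetry and supplies $S_2,\dots,S_D$.

It remains to normalize $\pi$. The exceptional set is a proper algebraic set, so there is a $t\ne0$ for which it does not contain the hyperplane $\sum_\alpha\pi_\alpha=t$. The conclusion is unchanged when $\pi$ and $\pi'$ are both divided by $t$. Hence it holds outside the zero set of a nonzero polynomial on the hyperplane $\sum_\alpha\pi_\alpha=1$. The real points of this zero set have Lebesgue measure zero. $\square$

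From now on, parameters are real and normalized.

*Proof of Theorem 1.* Sufficiency is Theorem 2 with $S_0=I$. For necessity there are two cases.

*Case 1: (H) fails at some step $d$.* Then $K_{d-1}2^{K_d}\ge2^{K_{d-1}}$. The $K_{d-1}2^{K_d}$ parameters of step $d$ affect $\Phi$ only through the distribution of $\mathbf A^{(d-1)}$, which has $2^{K_{d-1}}-1$ degrees of freedom. So $d\Phi$ has a nontrivial kernel everywhere. Its rank is constant on an open set of full measure. By the constant rank theorem, each point of that set lies on a curve along which $\Phi$ is constant. Equivalence classes are finite, so almost every parameter is unidentifiable.

*Case 2: (H) holds, but step $D$ is perfect.* Write $K=K_{D-1}$ and $r=2^{K_D}$. Then $K=2^m-1$ with $m=K-K_D$, and $K_D\ge1$ forces $K\geq 3$. Take a code configuration at step $D$ that contains the word $0$. Its $r$ balls partition $\{0,1\}^K$.

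At this configuration, with $\pi$ uniform, the map $(\theta^{(D)},\pi)\mapsto M_D\pi$ has an injective differential, as in (S.1). Its domain and target both have dimension $2^K-1$. Viewed as a map on real affine spaces, it is therefore a local diffeomorphism.

Let $p_\varepsilon$ give mass $(1-K\varepsilon)/r$ to each codeword and $\varepsilon/r$ to every other pattern. Moving every entry of $\theta^{(D)}$ a distance $\varepsilon$ into $(0,1)$ produces the distribution $p_\varepsilon+O(\varepsilon^2)$. The local preimage of $p_\varepsilon$ thus differs from this parameter by $O(\varepsilon^2)$, and it is an interior parameter for small $\varepsilon>0$. Hence every distribution in some open neighborhood $U$ of $p_\varepsilon$ equals $M_D\pi$ for an interior parameter.

Let $S$ exchange the two patterns $e_1$ and $e_2$ and fix all others. It is not a cube symmetry, because $K\ge3$, and it fixes $p_\varepsilon$. So $U\cap SU$ is open and nonempty.

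Consider the interior parameters with $M_D\pi\in U\cap SU$ for which all the numbers $\theta^{(D-1)}_{\alpha,j}$ and $1-\theta^{(D-1)}_{\alpha,j}$ are distinct. They form a nonempty open set. Given such a parameter, choose $M_D'$ and $\pi'$ with $M_D'\pi'=SM_D\pi$. Put $M_{D-1}'=M_{D-1}S^{-1}$, and leave the other steps unchanged. This is possible because $D\ge2$, and it preserves the response distribution.

If the two parameters were equivalent, we would have
$$M_{D-1}S^{-1}=S_{D-2}M_{D-1}S_{D-1}^{-1}$$
for cube symmetries $S_{D-2}$ and $S_{D-1}$. By the distinctness assumption, a cube symmetry cannot carry one column of $M_{D-1}$ to a different column. So $S_{D-1}=S$, a contradiction. Identifiability therefore fails on a set of positive measure. $\square$

*Proof of Corollary 1.* By assumption, two models with the same law of $\mathbf R$ have the same class proportions and class-conditional distributions, up to a common permutation $S$ of $\{0,1\}^{K_1}$. Apply Theorem 2 to the ladder $(K_1,\dots,K_D)$, with $S$ in the role of $S_0$. $\square$

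*Proof of Theorem 3.* For a Hamming ladder, put $n_D=2^{K_D}-1$ and $n_{d-1}=K_{d-1}2^{K_d}+n_d$, so that $n_0=n(\mathbf K)$. Condition (H), strict at $d=D$, gives by downward induction
$$n_d<2^{K_d}-1\qquad\text{for all }d<D.$$
In particular,
$$J2^{K_1}\le n_0<(J+1)2^{K_1}\le J2^{K_1+1}.$$
So $J$ and $n_0$ determine $K_1$, and then $n_1$. We have $D=1$ exactly when $n_1=2^{K_1}-1$. Otherwise we repeat the argument with $K_1$ and $n_1$. Thus the parameter count determines the Hamming ladder.

Since $\Phi$ is generically an immersion, the Zariski closure of the model on $\mathbf K$ is irreducible of dimension $n(\mathbf K)$. There are finitely many ladders with fewer parameters, and each of their models has a closure of smaller dimension. The parameters on $\mathbf K$ whose response distribution lies in one of these closures form a proper algebraic subset, which is null. $\square$

*Proof of Theorem 4.* Take an interior true parameter in $\Omega$ that lies outside the exceptional sets of Theorems 2 and 3. Let $p$ be its response distribution, which is strictly positive, and let $\bar p$ be the empirical distribution. Then $\mathrm{KL}(\bar p\,\|\,p)=O_p(N^{-1})$. Up to a term common to all ladders,
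$$L_N(\mathbf K')=-N\min_q\mathrm{KL}(\bar p\,\|\,q),$$
where $q$ ranges over the compact model on $\mathbf K'$.

Suppose the model on $\mathbf K'$ does not contain $p$. By Pinsker's inequality, $L_N(\mathbf K)-L_N(\mathbf K')\ge cN$ with probability tending to one, for some $c>0$. This exceeds any difference in penalties.

Suppose it contains $p$, and $\mathbf K'\ne\mathbf K$ is a Hamming ladder. Then $n(\mathbf K')>n(\mathbf K)$ by Theorem 3, while
$$L_N(\mathbf K')-L_N(\mathbf K)\le N\,\mathrm{KL}(\bar p\,\|\,p)=O_p(1).$$
The penalty therefore favors $\mathbf K$. There are finitely many candidates, so $\mathbb P(\widehat{\mathbf K}=\mathbf K)\to1$.

On the event $\widehat{\mathbf K}=\mathbf K$, the fitted distribution $\hat p$ satisfies $\mathrm{KL}(\bar p\,\|\,\hat p)\le\mathrm{KL}(\bar p\,\|\,p)$. Pinsker's inequality gives $\hat p-p=O_p(N^{-1/2})$. By Theorem 2, the preimage of $p$ in the compact parameter space is the finite equivalence class of the truth. So a relabeling of the estimator converges in probability to $(\Theta,\pi)$. Since $\Phi$ is an immersion at that point, the parameter error is locally bounded by a constant times $\|\hat p-p\|$. $\square$
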